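# Refinement Limits of Bayesian Geometric Inversion for the Wave Equation: Porous Posteriors and a Sharp 4/3 Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian level-set waveform inversion describes an inclusion by the sign of a latent function. Yan, Pei, Zheng and Wei expand this function in $L$ basis functions, give it a gradient-penalty prior, and prove that the posterior is well posed for each fixed $L$. We determine how far this planar model can be refined. Take one basis function per cell of a square region of interest, fixed hyperparameters, smoothly started sources, and $L=\delta^{-\gamma}$, where $\delta\to0$ is the noise level. If $\gamma>4/3$, then for every finite acquisition and every Lipschitz inclusion, the interfaces of posterior samples become dense in the region. Away from its boundary, the largest square occupied by one phase has side at most $L^{-\frac14(1-\sqrt{4/(3\gamma)})+o(1)}$. An explicit example, whose inclusion is the whole region, attains this exponent for every $\gamma>4/3$ and is recovered in Hausdorff distance for every $\gamma<4/3$. The main tool is a stochastic maximum principle that requires neither convexity nor monotonicity of the likelihood. We also show that, at a fixed noise level, the Hellinger distance between posterior and prior tends to zero for every asymptotically complete basis with zero boundary values.

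## 1. Introduction

Full-waveform inversion estimates the subsurface from recorded seismic traces. When the medium consists of two known materials, the unknown is the shape of an inclusion, which can be described as the set where a latent function $\phi$ is nonnegative. The Bayesian level-set method of Iglesias, Lu and Stuart [2] puts a Gaussian prior on $\phi$ and treats posterior samples as plausible geometries.

Yan, Pei, Zheng and Wei [1] develop this method for the damped wave equation in the plane. They prove that the posterior is well posed and approximate it by a mixture of Laplace approximations. For computation they expand $\phi$ in $L$ basis functions and use a prior with density proportional to
$$\exp\Big(-\frac\beta2\int|\nabla\phi|^2\Big).$$
Their theorem covers this prior for each fixed $L$. One would like to improve the reconstruction by increasing $L$ as the noise level $\delta$ decreases.

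There are known reasons for caution. Lassas and Siltanen [3] showed that the total variation prior loses its edge-preserving character under refinement. The planar gradient prior has a logarithmically singular covariance, and point measurements under such a prior fail to converge [4]. Continuum limits of level-set classification use penalties of order greater than half the dimension [5], and the effect of refinement on the length of prior level sets is examined in [6]. Positive results include consistency for inclusions under more regular priors [7] and continuum limits for finite-difference priors [8].

To our knowledge, these works do not determine *whether increasingly accurate indirect data can compensate for the roughness of the prior, or up to which resolution*. Properties of prior samples do not settle this, because the posterior may become singular to the prior as $\delta\to0$.

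We answer this question for a square region of interest and sources that are smooth in time and vanish initially. The first three results below concern the *grid model*, which has one basis function per cell.

- **A maximum principle.** Posterior samples with residual at most $\rho\ge\delta$ are stochastically bounded by a free field raised to an explicit height, provided $\rho/\delta^2\le L^a$ with $a<1$ and the prior mean is not too large (Theorem 1). For sharp thresholding, such samples have holes everywhere, for all data, all penalty weights and all nonpositive prior means (Theorem 2).

- **A limit on refinement.** Let the hyperparameters be fixed and $L=\delta^{-\gamma}$ with $\gamma>4/3$. For every finite acquisition and every Lipschitz inclusion, the posterior interface fills the region of interest (Theorem 3).

- **Optimality.** We construct an acquisition for which the inclusion that occupies the whole region is recovered whenever $\gamma<4/3$. For $\gamma>4/3$, the same example attains the exponents of Theorems 2 and 3 (Theorem 4).

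- **Loss of the data.** At a fixed noise level, the posterior merges with the prior in Hellinger distance. This holds for every asymptotically complete basis with zero boundary values and every choice of hyperparameters. In the grid model the sharp rate is $(\log L)^{-1/2}$ (Theorem 5).

The value $4/3$ has a simple heuristic explanation, ignoring logarithms. A transition layer of width $w$ costs $1/w$ under the prior and at most $w^2/\delta^2$ under the likelihood, so the residual is at most $\delta^{2/3}$. Changing one cell then changes the log-likelihood by at most $\delta^{-4/3}/L$. When this is small, the data cannot suppress individual holes.

Our comparison argument combines monotone coupling, as in Holley [9], with Dobrushin's passage from one-site to global estimates [10]. The underlying picture is the entropic repulsion of the free field from a wall [11]. The exponents for the unconditioned field are due to Daviaud [12].

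Section 2 derives sensitivity estimates for the wave equation. Section 3 defines the posterior and proves the maximum principle. Section 4 establishes porosity, Section 5 gives the matching example, and Section 6 treats a fixed noise level. Section 7 concludes, and the appendix proves a one-dimensional comparison lemma.

## 2. Sensitivity estimates for the wave equation

Let $\Omega\subset\mathbb R^2$ be a rectangle. As in [1], we consider
$$\mu u_{tt}+\sigma u_t-\Delta u=S\quad\text{in }\Omega\times(0,T),\qquad u=u_t=0\quad\text{at }t=0,\tag{2.1}$$
with a homogeneous Neumann condition on one side of $\Omega$ and homogeneous Dirichlet conditions on the others. The following assumption is in force throughout.

**Assumption 1.** *The damping $\sigma\in L^\infty(\Omega)$ is nonnegative. All sources belong to $C^\infty([0,T];L^2(\Omega))$ and vanish near $t=0$. The region of interest $\Omega_0$ is an open square of side one with $\overline{\Omega_0}\subset\Omega$.*

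Fix distinct positive constants $\mu_{\rm in}$ and $\mu_{\rm out}$. A *medium* is a measurable function $\theta:\Omega\to[0,1]$ that vanishes outside $\Omega_0$. Its coefficient in (2.1) is $\mu=\mu_{\rm out}+(\mu_{\rm in}-\mu_{\rm out})\theta$. An *acquisition* consists of finitely many sources, receivers in $\overline\Omega$ and recording times. It defines the observation map
$$\mathcal G(\theta)=\big(u_\theta^{(s)}(\boldsymbol x_r,t_n)\big)_{s,r,n}\in\mathbb R^M.$$

We use the following consequence of [1, Theorems 1 and 2] and the embedding $H^2(\Omega)\subset C(\overline\Omega)$. If $F\in W^{1,1}(0,T;L^2)$ and $F(0)=0$, the solution $w$ with source $F$ satisfies
$$\|w\|_{C(\overline\Omega\times[0,T])}\le C\int_0^T\big(\|F_t\|_2+\|\sigma\|_\infty\|F\|_2\big)\,dt,\tag{2.2}$$
where $C$ is independent of the medium and of $T$. In particular, $\mathcal G(\theta)$ and each time derivative of $u_\theta$ are bounded uniformly in $\theta$.

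Let $g$ be the Green function of $-\Delta$ with these boundary conditions. It is positive in $\Omega\times\Omega$. Reflection across the Neumann side gives $g(\boldsymbol x,\boldsymbol y)\le C(1+|\log|\boldsymbol x-\boldsymbol y||)$.

For $F$ as in Assumption 1, put $z=(-\Delta)^{-1}F$. Then $w-z$ solves (2.1) with source $-\mu z_{tt}-\sigma z_t$. Hence (2.2) yields
$$\|w-z\|_{C(\overline\Omega\times[0,T])}\le C\int_0^T\Big(\|z_{ttt}\|_2+\|\sigma\|_\infty\big(\|z_{tt}\|_2+\|z_t\|_2\big)\Big)dt.\tag{2.3}$$
The difference $w=u_{\theta'}-u_\theta$ solves (2.1) in the medium $\theta'$, with source $(\mu_{\rm out}-\mu_{\rm in})(\theta'-\theta)\partial_t^2u_\theta$. For this difference,
$$\partial_t^jz(\boldsymbol x,t)=(\mu_{\rm out}-\mu_{\rm in})\int g(\boldsymbol x,\boldsymbol y)\,\partial_t^{j+2}u_\theta(\boldsymbol y,t)\,(\theta'-\theta)(\boldsymbol y)\,d\boldsymbol y.\tag{2.4}$$

**Lemma 1.** *Every acquisition has the following properties.*

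*(a) If $\theta=\theta'$ outside a set of area at most $\alpha\le1/2$, then $|\mathcal G(\theta')-\mathcal G(\theta)|\le C\alpha\log(1/\alpha)$.*

*(b) If $\theta'$ is a random medium with mean $\theta$, then*
$$\mathbb E|\mathcal G(\theta')-\mathcal G(\theta)|^2\le C\sup_{\|k\|_2\le1}\operatorname{Var}\int k\,\theta'.$$

*Proof.* The integral of $g(\boldsymbol x,\cdot)$ over a set of area at most $\alpha$ is at most $C\alpha\log(1/\alpha)$. Thus (a) follows from (2.3) and (2.4). In (b), each quantity (2.4) with $j\le3$ is a centred linear functional of $\theta'$. Its kernel is deterministic and bounded in $L^2$, uniformly in $(\boldsymbol x,t)$. Squaring the resulting bound on $|w(\boldsymbol x_r,t_n)|$ and taking expectations proves the claim. ∎

The next lemma supplies the acquisition for our example.

**Lemma 2.** *Let $\sigma=0$. There are an acquisition with $M=1$ and constants $c_0,C_0>0$ such that, for all media $\theta\le\theta'$,*
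$$c_0\|\theta'-\theta\|_1\le\mathcal G(\theta')-\mathcal G(\theta)\le C_0\|\theta'-\theta\|_1.\tag{2.5}$$

*Proof.* Choose $f\in C^\infty[0,1]$ that vanishes near $0$ and has $f''(1)=1/(\mu_{\rm out}-\mu_{\rm in})$. Use the source $S(\boldsymbol x,t)=f(t/T)$, and record at time $T$ at a point $\boldsymbol x_1\in\Omega\setminus\overline{\Omega_0}$.

Put $v=(-\Delta)^{-1}1$. Applying (2.3) to the source $\partial_t^jS$ gives
$$\partial_t^ju_\theta=T^{-j}\big(f^{(j)}(t/T)\,v+O(T^{-2})\big),$$
uniformly in $\theta$, $\boldsymbol x$ and $t$. In (2.4), Minkowski's inequality then gives $\|z_{ttt}\|_2\le CT^{-5}\|\theta'-\theta\|_1$. A second application of (2.3) yields
$$\mathcal G(\theta')-\mathcal G(\theta)=T^{-2}\int g(\boldsymbol x_1,\cdot)\,v\,(\theta'-\theta)+O(T^{-4})\|\theta'-\theta\|_1.$$
The function $g(\boldsymbol x_1,\cdot)v$ is continuous and positive on $\overline{\Omega_0}$. It remains to fix $T$ large enough. ∎

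## 3. Bayesian level-set formulation and a posterior maximum principle

From now on, $c$ and $C$ denote positive constants independent of the resolution. The abbreviation *w.h.p.* means with probability tending to one as the resolution increases.

### 3.1 Finite-dimensional representation and target posterior

Divide $\Omega_0$ into $L=N^2$ equal square cells, indexed by $V=\{1,\dots,N\}^2$, and take their centres as nodes. For $x\in\mathbb R^V$, extended by zero to $\mathbb Z^2$, define
$$\mathcal E(x)=\frac12\sum_{\{i,j\}:\,|i-j|=1}(x_i-x_j)^2.$$
Let $\langle\cdot,\cdot\rangle$ be the inner product with $\langle x,x\rangle=2\mathcal E(x)$. The discrete Gaussian free field $\zeta$ has density proportional to $e^{-\mathcal E}$, and we denote its law by $\mathbb P$. In the *grid model*, the prior $\pi_{0,L}$ is the law of
$$\phi=m_0+\beta^{-1/2}\zeta,\qquad m_0\in\mathbb R,\quad\beta>0.$$

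This is the discrete prior of [1, Appendix B.1] on a right-triangle mesh, with one Gaussian radial basis function at each node, cut off outside $\Omega_0$. Indeed, the Gaussian kernel matrix is invertible for every basis width, and $2\mathcal E$ is the finite-element Dirichlet integral.

Let $H_0=\mathbf 1_{[0,\infty)}$. For $\varepsilon>0$, let $H_\varepsilon(s)=H_1(s/\varepsilon)$ be the smoothed threshold of [1]. Here $H_1(s)=\frac12(1+s+\pi^{-1}\sin\pi s)$ on $[-1,1]$, extended by $0$ to the left and $1$ to the right. The medium $\theta_\phi$ equals $H_\varepsilon(\phi_i)$ on cell $i$. The residual, potential and posterior are
$$R(\phi)=|d-\mathcal G(\theta_\phi)|,\qquad\Phi=\frac{R^2}{2\delta^2},\qquad\frac{d\pi_L^d}{d\pi_{0,L}}=\frac{e^{-\Phi}}Z.$$

The inclusion $D_\phi$ is the union of the closed cells with $\phi_i\ge0$. The other cells are *holes*, and their union is $D_\phi^-$. Fix any square $\Omega_1$ concentric with, parallel to and smaller than $\Omega_0$. Let $r(D)$ be the side of the largest square of cells contained in $D\cap\Omega_1$.

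### 3.2 Properties of the prior

Write $\bar x_i$ for the average of a field over the four neighbours of $i$, and put $\kappa=\sqrt{2/\pi}$. Given the other coordinates, $\zeta_i$ has law $\mathcal N(\bar\zeta_i,1/4)$. We use three standard facts.

**Variances.** By the Green function estimates in [12, Lemma 2.1 and its proof],
$$\max\Big\{\frac14,\ \frac{\log\operatorname{dist}(i,V^c)}{2\pi}-C\Big\}\le\operatorname{Var}\zeta_i\le\frac{\log N}{2\pi}+C.\tag{3.1}$$
A union bound shows that $E_0=\{\max_i|\zeta_i|<\log N\}$ holds w.h.p. Since $E_0$ is symmetric, a change of variables and Jensen's inequality give, for large $N$,
$$\mathbb P(\psi+E_0)\ge\tfrac12e^{-\mathcal E(\psi)}\qquad\text{for all }\psi\in\mathbb R^V.\tag{3.2}$$

**Correlation inequalities** [13]. Any density of the form $e^{-\mathcal E(x)}\prod_if_i(x_i)$ is log-supermodular. Under such a law $\mathbb Q$, coordinatewise increasing functions are positively correlated. Moreover, $\mathbb Q(A)\mathbb Q(A')\le\mathbb Q(A\vee A')\mathbb Q(A\wedge A')$, where $\vee$ and $\wedge$ denote coordinatewise maxima and minima.

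**Concentration and transport** [14]. A function that is $K$-Lipschitz for the norm $\sqrt{2\mathcal E}$ deviates from its mean by more than $s$ with $\mathbb P$-probability at most $2e^{-s^2/(2K^2)}$. Any law $\mathbb Q$ admits a coupling $\phi\sim\mathbb Q$, $\zeta\sim\mathbb P$ with $\mathbb E\,\mathcal E(\phi-\zeta)\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$.

We also need a local form of Daviaud's theorems.

**Lemma 3** (after [12]). *Fix $0<\eta<1$ and $c>0$. Let $B$ be a deterministic square of $n\times n$ sites, where $n=N^{1-o(1)}$. Suppose that its concentric dilation $B^*$ by the factor $1+c$ lies in $V$. Then w.h.p.:*

*(a) the number of sites of $B$ with $\zeta_i\le-\eta\kappa\log N$ is $L^{1-\eta^2+o(1)}$;*

*(b) the largest square in $B$ on which $\zeta\ge-\eta\kappa\log N$ has $N^{(1+\eta)/2+o(1)}$ sites on each side.*

*Proof.* For $B^*=V$, these are Theorems 1.3 and 1.7 of [12], whose field is $2\zeta$. In general, the Markov property gives $\zeta=\zeta^*+h$ on $B^*$, where $\zeta^*$ is a free field on $B^*$ independent of $h$. By (3.1), $\operatorname{Var}h_i\le C+\log(N/n)=o(\log N)$ on $B$. A union bound gives $\max_B|h|=o(\log N)$ w.h.p. The claims follow because the exponents are continuous in $\eta$. ∎

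### 3.3 The maximum principle

Let $\mathsf F$ be the standard normal distribution function. For a function $\Psi$ on $\mathbb R$, let $q_m^\Psi$ be the quantile function of the density proportional to $\exp(-2(x-m)^2-\Psi(x))$. The following lemma is proved in the appendix.

**Lemma 4.** *Let $0<p\le1/8$ and $U(x)=16p(1-x)_+$. Let $\Psi$ be bounded, Borel and constant on $[0,\infty)$. For $m,m'\in\mathbb R$ and $0<u<1$:*

*(a) $q^U_{m'}(u)-q^U_m(u)\le(m'-m)_+$ and $q_m^U(u)\ge m+\frac12\mathsf F^{-1}(u)$;*

*(b) $q_m^\Psi(u)\le m_++\frac12\mathsf F^{-1}\big(\frac{1+u}2\big)$;*

*(c) if $\sup\Psi-\inf\Psi\le p$, then $q_m^\Psi(u)\le q_m^U(u)$.*

The likelihood does not change when a value already above $\varepsilon$ is raised further. This limits how high the data can lift the latent function.

**Theorem 1.** *Fix an acquisition, $0<\eta<1$ and $0\le a<\eta^2$, and put $t=\eta\kappa\log N$. There is $N_0$ such that the following holds in the grid model for all $N\ge N_0$. Let $d,\delta,\rho,m_0,\beta,\varepsilon$ satisfy*
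$$\delta\le\rho\le L^a\delta^2,\qquad\sqrt\beta\,(m_0-\varepsilon)\le t.$$
*Then every increasing Borel set $A\subset\mathbb R^V$ satisfies*
$$\pi_L^d\big(R\le\rho,\ \sqrt\beta\,(\phi-\varepsilon)\in A\big)\le6\,\mathbb P(\zeta+t+1\in A)+\frac3L.\tag{3.3}$$

*Proof.* **(i) Localization of the residual.** Put $Z_\rho=\int e^{-R/\rho}\,d\pi_L^d$. If $Z_\rho\le1/L$, then $\pi_L^d(R\le\rho)\le3/L$ and we are done. Otherwise, let $\nu=Z_\rho^{-1}e^{-R/\rho}\pi_L^d$ and $\rho'=9\rho\log L$. Then
$$\pi_L^d(\,\cdot\,\cap\{R\le\rho\})\le3\nu,\qquad\nu(R>\rho')\le L^{-8}.\tag{3.4}$$

Let $X=\sqrt\beta(\phi-\varepsilon)$ with $\phi\sim\nu$, and set $X=\sqrt\beta(m_0-\varepsilon)$ outside $V$. Given the other coordinates, $X_i$ has quantile function $q_{\bar X_i}^{\Psi_i}$. Here $\Psi_i$ is $\Phi+R/\rho$, regarded as a function of the $i$th coordinate. It is constant on $[0,\infty)$.

By Lemma 1(a), changing one coordinate changes $R$ by at most $s=CL^{-1}\log L$. The hypotheses give $1/\rho\le1/\delta\le\rho/\delta^2\le L^a$. Thus, on the event $\{R\le\rho'\}$,
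$$\sup\Psi_i-\inf\Psi_i\le\frac{s(\rho'+s)}{\delta^2}+\frac s\rho\le p:=CL^{a-1}\log^2L.\tag{3.5}$$
For large $N$ we have $p\le1/8$.

**(ii) A log-concave comparison field.** Take $U$ from Lemma 4. Let $Y$ have density proportional to $\exp(-\mathcal E(y-t)-\sum_iU(y_i))$, and set $Y=t$ outside $V$. By (3.1) and the Gaussian tail bound,
$$\mathbb E\sum_iU(\zeta_i+t)\le CpL\cdot L^{-\eta^2}\sqrt{\log N}\longrightarrow0.$$
By Jensen's inequality, for large $N$ the law of $Y$ has density at most $2$ with respect to that of $\zeta+t$.

**(iii) Coupling.** Choose a coupling of $X$ and $Y$ that minimizes $\sum_{i\in V}v_i$, where $v_i=\mathbb E(X_i-Y_i)_+$. A minimizer exists by weak compactness of the set of couplings and lower semicontinuity of the cost. Note that $v_i=0$ outside $V$.

Fix $i\in V$ and let $u$ be an independent uniform variable. Replace $X_i$ and $Y_i$ by
$$X_i'=q_{\bar X_i}^{\Psi_i}(u),\qquad Y_i'=q^U_{\bar Y_i}(u).$$
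This preserves both marginal laws and changes no $v_j$ with $j\ne i$. Minimality therefore gives $v_i\le\mathbb E(X_i'-Y_i')_+$.

If $R\le\rho'$ before the replacement, then (3.5) and Lemma 4(a), (c) give $(X_i'-Y_i')_+\le(\bar X_i-\bar Y_i)_+$. In every case, Lemma 4(a), (b) give
$$\mathbb E\big[(X_i'-Y_i')_+\mid X,Y\big]\le(\bar X_i-\bar Y_i)_++(\bar Y_i)_-+1.$$
By (ii) and (3.1), $\mathbb E(\bar Y_i)_-^2\le C\log N$. Convexity, the Cauchy–Schwarz inequality and (3.4) now yield
$$v_i\le\bar v_i+\epsilon_N\quad(i\in V),\qquad\epsilon_N=CL^{-4}\sqrt{\log N}.$$

**(iv) Conclusion.** The function $w_i=2\epsilon_N\,i_1(N+1-i_1)$ satisfies $w_i=\bar w_i+\epsilon_N$ and is nonnegative on $V$ and its neighbours. The discrete maximum principle gives $v\le w\le2\epsilon_NL$. Hence $\sum_iv_i\le1/L$ for large $N$. By Markov's inequality, $X\le Y+1$ at all sites with probability at least $1-1/L$. Since $A$ is increasing, (ii) and (3.4) give (3.3). ∎

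## 4. Porosity of the posterior under refinement

### 4.1 Arbitrary data and penalty weights

**Theorem 2.** *Fix an acquisition and $a,b\ge0$ with $\sqrt a+b<1$. In the grid model, let $d,\delta,\rho,m_0,\beta,\varepsilon$ depend on $N$ in any way such that*
$$\delta\le\rho\le L^{a+o(1)}\delta^2,\qquad\sqrt\beta\,(m_0)_+=o(\log N),\qquad\sqrt\beta\,\varepsilon\le(b+o(1))\kappa\log N.$$
*Then, for every $\tau>0$,*
$$\pi_L^d\Big(R\le\rho,\ \ r(D_\phi)\ge L^{-\frac14(1-\sqrt a-b)+\tau}\Big)\longrightarrow0.$$

*Proof.* Choose $\eta>\sqrt a$ and $\eta'$ with $\eta+b<\eta'<\min\{1,\sqrt a+b+4\tau\}$. Let $A$ be the set of fields that are at least $-\sqrt\beta\varepsilon$ on some square of cells in $\Omega_1$ having at least $N^{(1+\sqrt a+b)/2+2\tau}$ cells on each side. This set is increasing. The event in the theorem is $\{R\le\rho,\ \sqrt\beta(\phi-\varepsilon)\in A\}$.

Apply Theorem 1 with an exponent between $a$ and $\eta^2$. For large $N$, the event $\zeta+t+1\in A$ implies $\zeta\ge-\eta'\kappa\log N$ on such a square. By Lemma 3(b), its probability tends to zero. ∎

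Consider sharp thresholding and $m_0\le0$. Once $L$ exceeds $1/\delta$ by a fixed power, a sample is unlikely both to fit the data at the noise level and to contain a disc of fixed radius. No choice of $\beta$ avoids this.

### 4.2 Noisy observations of an inclusion

Let $D^\dagger\subset\Omega_0$ be a nonempty open set with Lipschitz boundary. Fix $\gamma>0$ and assume
$$L=\delta^{-\gamma},\qquad|d-\mathcal G(\mathbf 1_{D^\dagger})|\le\delta\sqrt{\log L}.\tag{4.1}$$
The second condition holds w.h.p. for noise with law $\mathcal N(0,\delta^2I_M)$.

**Lemma 5.** *Assume (4.1) with $\gamma\ge4/3$, and let $\sqrt\beta(|m_0|+\varepsilon)=O(\log N)$. Then*
$$Z\ge\exp\big(-C\delta^{-2/3}\log^2L\big),$$
*and $R\le C\delta^{2/3}\log L$ w.h.p. under the posterior.*

*Proof.* Put $w=\delta^{2/3}\ge1/N$, $\Sigma=\partial D^\dagger\cup\partial\Omega_0$ and $K=\sqrt\beta(|m_0|+\varepsilon)+\log N$. Define
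$$\psi(\boldsymbol x)=\pm K\min\{1,\operatorname{dist}(\boldsymbol x,\Sigma)/w\},$$
with the positive sign in $D^\dagger$ and the negative sign in $\Omega_0\setminus D^\dagger$. Set $\psi=0$ outside $\Omega_0$. This function is $K/w$-Lipschitz, and its nodal values differ across at most $CwN^2$ edges. Hence $\mathcal E(\psi)\le CK^2/w$.

If $\zeta\in\psi+E_0$, then $\theta_\phi=\mathbf 1_{D^\dagger}$ outside a set of area $Cw$. By Lemma 1(a), $R\le Cw\log L$ on this event. Thus (3.2) gives
$$Z\ge\tfrac12\exp\big(-C(w^{-1}+w^2\delta^{-2})\log^2L\big),$$
which is the first claim. The second follows from $\pi_L^d(R>\rho)\le Z^{-1}e^{-\rho^2/(2\delta^2)}$. ∎

Write $d_H$ for the Hausdorff distance.

**Theorem 3.** *In the grid model, fix any acquisition, any $D^\dagger$ as above, and any $m_0\in\mathbb R$, $\beta>0$, $\varepsilon\ge0$. Assume (4.1) with $\gamma>4/3$. Then, w.h.p. under the posterior,*
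$$\max\{r(D_\phi),r(D_\phi^-)\}\le L^{-\frac14\left(1-\sqrt{4/(3\gamma)}\right)+o(1)}.\tag{4.2}$$
*Consequently, in posterior probability,*
$$d_H(\partial D_\phi,\overline{\Omega_0})\to0,\qquad d_H(\partial D_\phi,\partial D^\dagger)\to\max_{\boldsymbol x\in\overline{\Omega_0}}\operatorname{dist}(\boldsymbol x,\partial D^\dagger)>0.$$

*Proof.* Apply Lemma 5 and Theorem 2 with $\rho=C\delta^{2/3}\log L$, $a=4/(3\gamma)$ and $b=0$. This bounds $r(D_\phi)$.

The proofs of Theorems 1 and 2 use only boundedness of $\mathcal G$ and Lemma 1(a). Both properties are shared by $\theta\mapsto\mathcal G(\mathbf 1_{\Omega_0}-\theta)$. Since $H_\varepsilon(-s)=1-H_\varepsilon(s)$ for $s\ne0$, the same argument applies to $-\phi$ and bounds $r(D_\phi^-)$.

It follows that w.h.p. every disc of a given radius in $\Omega_1$ meets both phases, and hence the interface. As $\Omega_1$ is arbitrary, this proves the first limit. The second follows from the triangle inequality. ∎

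## 5. An example attaining the bounds

**Example 1.** Take $\sigma=0$, the acquisition of Lemma 2 and $D^\dagger=\Omega_0$. Use the grid model with $m_0=0$, $\beta=1$ and $\varepsilon=b\kappa\log N$, where $b\ge0$, and assume (4.1). The prior is $\mathbb P$, so each cell is a hole with prior probability $1/2$.

**Theorem 4.** *In Example 1, the following hold under the posterior.*

*(a) If $b=0$ and $\gamma<4/3$, then $\Omega_1\subset D_\phi$ w.h.p. Since $\Omega_1$ is arbitrary, $d_H(\partial D_\phi,\partial D^\dagger)\to0$ in probability.*

*(b) If $\gamma>4/3$, $a=4/(3\gamma)$ and $\sqrt a+b<1$, then w.h.p.*
$$R\le L^{a+o(1)}\delta^2,\qquad r(D_\phi)=L^{-\frac14(1-\sqrt a-b)+o(1)}.$$

Thus neither the threshold nor the exponent in Theorem 3 can be improved. The exponent in Theorem 2 is optimal for all its parameters with $a>0$.

*Proof.* The upper bounds in (b) follow from Lemma 5 and Theorem 2. In the rest of the proof, $R$ denotes the signed residual $d-\mathcal G(\theta_\phi)$. Put $\xi=d-\mathcal G(\mathbf 1_{\Omega_0})$. By (2.5),
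$$\frac{c_0}L\sum_i\big(1-H_\varepsilon(\phi_i)\big)\le R-\xi\le\frac{C_0}L\sum_i\big(1-H_\varepsilon(\phi_i)\big).\tag{5.1}$$
Let $I=\{i:\phi_i<0\}$ and $P(J)=\mathbb P(I=J)$. Taking absolute values maps each orthant to the positive one, preserves volume and does not increase $\mathcal E$. Therefore $P(J)\le P(\emptyset)$.

**(i) Case (a) with $\gamma<1$.** Here $|\xi|=o(1/L)$. By (5.1), a set $J$ of holes increases $\Phi$ by at least $c|J|(L\delta)^{-2}$. Since $(L\delta)^{-2}$ is a positive power of $L$,
$$\pi_L^d(I\ne\emptyset)\le\big(1+e^{-c(L\delta)^{-2}}\big)^L-1\longrightarrow0.$$
We assume $\gamma\ge1$ from now on.

**(ii) Comparison with a penalty on individual cells.** In case (a), put $\lambda=c_1L\log L$, where $c_1\in(0,1)$ will be chosen small. In case (b), put $\lambda=L^{a'}$ with $1/\gamma<a'<a$. Set $R_0=\lambda\delta^2$. In both cases $|\xi|=o(R_0)$.

Define $\widetilde\Phi$ by replacing $R^2/(2\delta^2)$, for $R<R_0$, by its tangent line at $R_0$. Let $\widetilde\pi\propto e^{-\widetilde\Phi}\mathbb P$. Since $\widetilde\Phi\le\Phi$, with equality when $R\ge R_0$, every event $A$ satisfies
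$$\pi_L^d(A)\ge\widetilde\pi(A)-\widetilde\pi(R<R_0).$$

Let $B$ be the set of sites in a fixed concentric square strictly between $\Omega_1$ and $\Omega_0$. Define
$$p=\frac{c_0\lambda}L,\qquad W=p\sum_{i\in B}\big(1-H_\varepsilon(\phi_i)\big),\qquad\mathbb Q\propto e^{-W}\mathbb P.$$
The slope of $\widetilde\Phi$ as a function of $R$ is at least $\lambda$. By (2.5), the density $d\widetilde\pi/d\mathbb Q\propto e^{W-\widetilde\Phi}$ is therefore increasing in $\phi$. Positive correlation under $\mathbb Q$ gives
$$\pi_L^d(A)\ge\mathbb Q(A)-\widetilde\pi(R<R_0)\qquad\text{for increasing }A.\tag{5.2}$$

Let $\chi\ge0$ be the nodal values of a fixed smooth cutoff supported in $\Omega_0$ and equal to one on $B$. Then $\mathcal E(\chi)\le C$. Since $W=0$ on $(\varepsilon+\log N)\chi+E_0$, (3.2) yields
$$\frac{d\mathbb Q}{d\mathbb P}\le e^{C\log^2N-W}.\tag{5.3}$$
In particular, $W\le\log^3N$ w.h.p. under $\mathbb Q$.

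Steps (iii) and (iv) show that $\widetilde\pi(R<R_0)\to0$. Steps (v) and (vi) prove the required increasing events under $\mathbb Q$.

**(iii) The residual in case (a).** We first show that the prior gives large total weight to single holes. Put $w_i=P(\{i\})/P(\emptyset)\le1$, and let $\mathbb E_+$ be expectation under $\mathbb P(\,\cdot\mid I=\emptyset)$. Conditioning on all coordinates except the $i$th gives
$$w_i=\mathbb E_+\frac{\mathsf F(-2\bar\zeta_i)}{\mathsf F(2\bar\zeta_i)},\qquad\mathbb E_+(\zeta_i-\bar\zeta_i)=\frac12\,\mathbb E_+\frac{\mathsf F'(2\bar\zeta_i)}{\mathsf F(2\bar\zeta_i)}.$$
Under this law $\bar\zeta_i\ge0$, so $\mathbb E_+\zeta_i\ge(2\pi)^{-1/2}>1/3$. The sum $\sum_i(\zeta_i-\bar\zeta_i)$ is one quarter of the sum of $\zeta$ over the inner endpoints of the $4N$ edges leaving $V$. Its expectation is thus at least $N/3$.

For $x\ge0$, Mills' inequality $\mathsf F'(x)\le(1+x)\mathsf F(-x)$ implies $\mathsf F'(x)\le(1+\log N)\mathsf F(-x)+\mathsf F'(\log N)$. Consequently,
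$$\sum_iw_i\ge cN/\log N.$$
The second correlation inequality, applied to orthants, gives $P(J\cup\{i\})\ge w_iP(J)$ for $i\notin J$.

By (5.1), $R<R_0$ implies $|I|\le k_0:=\lceil2R_0L/c_0\rceil$. We have $R_0L=c_1N^{4-4/\gamma}\log L\to\infty$. Since $\gamma<4/3$, also $k_0+1\le N^{1-\tau}$ for some $\tau>0$ depending only on $\gamma$.

When $|I|\le k_0+1$, (5.1) gives $R\le C_1R_0$, with $C_1$ independent of $c_1$. In this range, adding a hole raises $\widetilde\Phi$ by at most $C_0C_1c_1\log L$. Counting pairs $(J,i)$, we obtain for $k\le k_0$
$$(k+1)\,\widetilde\pi(|I|=k+1)\ge L^{-C_0C_1c_1}\Big(\frac{cN}{\log N}-k\Big)\widetilde\pi(|I|=k).$$
For small $c_1$, this gives $\widetilde\pi(|I|=k)\le N^{-\tau/2}\,\widetilde\pi(|I|=k+1)$. Summing over $k\le k_0$ yields $\widetilde\pi(R<R_0)\le N^{-\tau/2}$.

**(iv) The residual in case (b).** Each hole contributes at least $1/2$ to the sum in (5.1). Thus $R<R_0$ implies $|I|\le4R_0L/c_0$. For $1\le k\le N$, consider the boundary strip $\{i_1\le k\}$ and put
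$$F_k=\sum_{i_1\le k}\min\{(\zeta_i)_-,1\}\le|I|.$$
By (3.1), $\mathbb EF_k\ge c_2kN$ for some $c_2>0$. Summing differences along rows gives $\sum_{i_1\le k}x_i^2\le2k^2\mathcal E(x)$. Hence $F_k$ is $k^{3/2}N^{1/2}$-Lipschitz for the norm $\sqrt{2\mathcal E}$.

Take $k=\lceil8R_0N/(c_0c_2)\rceil$. Note that $R_0=L^{a'-a}\delta^{2/3}$ and $N=L^{(1-a)/2}\delta^{-2/3}$. Gaussian concentration gives
$$\mathbb P(R<R_0)\le2e^{-cN/k}\le\exp\big(-\delta^{-2/3}L^{c'}\big)$$
for some $c'>0$. Moreover, $\widetilde\Phi\ge-R_0^2/\delta^2\ge-\delta^{-2/3}$, and the normalizing constant of $\widetilde\pi$ is at least $Z$. Lemma 5 now gives $\widetilde\pi(R<R_0)\to0$.

**(v) Absence of interior holes in case (a).** Here $W=p|I\cap B|$ with $p=c_0c_1\log L$. Under $\mathbb P$, the variable $\langle\phi,\chi\rangle$ is centred Gaussian with bounded variance. By (5.3), there is $C_2$ such that $\langle\phi,\chi\rangle\le C_2\log N$ w.h.p. under $\mathbb Q$.

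Put $s=p/(2C_2\log N)$, a positive constant. Let $A_s$ be the event that $-s\le\phi_i<0$ for some $i\in B$. On $A_s\cap\{\langle\phi,\chi\rangle\le C_2\log N\}$, translation by $s\chi$ lowers $W$ by at least $p$ and raises $\mathcal E$ by at most $p/2+C$. This event therefore has $\mathbb Q$-probability at most $Ce^{-p/2}$. Hence $\mathbb Q(A_s)\to0$.

Now fix a set $J$ of holes that includes a cell meeting $\Omega_1$ and satisfies $|J\cap B|\le\log^3N$. The nearest-neighbour component $J_0$ of $J$ containing that cell lies in $B$, because a path leaving $B$ would contain at least $cN$ sites of $B$.

Suppose that $I=J$ and that $A_s$ fails. Then $\phi<-s$ on $J_0$, while $\phi\ge0$ at the neighbours of $J_0$. Raising $\phi$ by $s$ on $J_0$ preserves $I$ and lowers $\mathcal E$ by at least $s^2/2$. Thus
$$\mathbb Q(A_s\mid I=J)\ge1-e^{-s^2/2}.$$
Since $\mathbb Q(A_s)\to0$, the total probability of these sets $J$ tends to zero. As $|I\cap B|\le\log^3N$ w.h.p., we conclude that $\Omega_1\subset D_\phi$ w.h.p. under $\mathbb Q$. Together with (5.2) and (iii), this proves (a).

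**(vi) Large squares in case (b).** By (5.3) and the transport inequality, we can write $\phi=\zeta+h$ with $\phi\sim\mathbb Q$, $\zeta\sim\mathbb P$ and $\mathbb E\,\mathcal E(h)\le C\log^2N$.

Put $n=\lfloor N/\log^2N\rfloor$. The region $\Omega_1$ contains at least $c\log^4N$ disjoint squares of $2n\times2n$ cells. In one of them, the expected energy of $h$ is at most $C/\log^2N$. Let $h_*$ be the average of $h$ over this square, and let $B'$ be its central $n\times n$ square.

Multiply $h-h_*$ by a cutoff supported in the larger square, equal to one on $B'$, with increments $O(1/n)$. By Poincaré's inequality, the product also has expected energy at most $C/\log^2N$. Every $x\in\mathbb R^V$ satisfies $x_i^2\le2\mathcal E(x)\operatorname{Var}\zeta_i$. Hence $\mathbb E\max_{B'}|h-h_*|^2\le C/\log N$, and w.h.p.
$$|\phi-\zeta-h_*|\le1\quad\text{on }B'.\tag{5.4}$$

Fix $0<\eta<\eta'<\sqrt{a'}$. Suppose that $h_*<(b+\eta)\kappa\log N$. Outside an event of vanishing probability, (5.4) and Lemma 3(a) then give $L^{1-\eta'^2+o(1)}$ sites of $B'$ with $\phi_i\le\varepsilon-c\log N$. Each contributes at least $cp$ to $W$, so $W\ge L^{a'-\eta'^2+o(1)}$. This contradicts $W\le\log^3N$.

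Therefore $h_*\ge(b+\eta)\kappa\log N$ w.h.p. Apply Lemma 3(b) at levels increasing to $b+\eta$. By (5.4), w.h.p. $\phi\ge0$ on a square in $B'$ with $N^{(1+b+\eta)/2-o(1)}$ cells on each side. By (5.2) and (iv), the same holds under the posterior. Letting $\eta\uparrow\sqrt{a'}$ and $a'\uparrow a$ proves (b). ∎

## 6. Loss of the data at a fixed noise level

Theorem 2 leaves room for other bases and for large smoothing widths. We now show that neither gives a refinement limit that depends on the data.

Let $\mathcal V_L\subset H_0^1(\Omega_0)\cap C(\overline{\Omega_0})$ be finite-dimensional spaces. Call them *asymptotically complete* if $\operatorname{dist}_{H^1}(\psi,\mathcal V_L)\to0$ for every $\psi\in H_0^1(\Omega_0)$. Let $(e_j)$ be a basis of $\mathcal V_L$ that is orthonormal for $\|\nabla\cdot\|_2$. The gradient prior is the law of
$$\phi=m_0+\beta^{-1/2}\zeta,\qquad\zeta=\sum_j\xi_je_j,$$
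with independent standard normal $\xi_j$. The medium is $\theta_\phi=H_\varepsilon(\phi)\mathbf 1_{\Omega_0}$.

**Theorem 5.** *Fix an acquisition, $\delta>0$ and $K>0$. For asymptotically complete spaces,*
$$\sup_{|d|\le K,\ m_0,\ \beta,\ \varepsilon}d_{\rm Hell}(\pi_L^d,\pi_{0,L})\longrightarrow0.$$
*In the grid model, this supremum is at most $C(\log L)^{-1/2}$. The rate is attained for the acquisition of Lemma 2 with $m_0=\varepsilon=0$ and $d=\mathcal G(\mathbf 1_{\Omega_0})$.*

*Proof.* **(i) Reduction to a variance.** All expectations are under the prior. With $f=e^{-\Phi/2}$, we have $d_{\rm Hell}^2=1-\mathbb Ef/(\mathbb Ef^2)^{1/2}$. Since $0\le\Phi\le C$, this is comparable to $\operatorname{Var}\Phi$. The potential is Lipschitz on the range of $\mathcal G$, so Lemma 1(b) gives
$$d_{\rm Hell}^2\le C\sup_{\|k\|_2\le1}\operatorname{Var}\int k\,\theta_\phi.\tag{6.1}$$

**(ii) A bound independent of the threshold.** Put $v(\boldsymbol x)=\operatorname{Var}\zeta(\boldsymbol x)$, and work on $\{v>0\}$. Let $\varrho(\boldsymbol x,\boldsymbol y)$ be the correlation kernel of $\zeta$. Every $\psi\in\mathcal V_L$ with $\|\nabla\psi\|_2=1$ satisfies $\psi^2\le v$. By Poincaré's inequality, the operator norm of $\varrho$ on $L^2$ therefore obeys
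$$\|\varrho\|=\sup_{\psi\in\mathcal V_L,\ \|\nabla\psi\|_2=1}\int\frac{\psi^2}v\le|\{v<s\}|+\frac Cs\qquad(s>0).\tag{6.2}$$

For $n\ge1$, let $Y$ be the product of $n-1$ independent copies of $\zeta/\sqrt v$. Then, for $k\in L^2$,
$$\iint k(\boldsymbol x)k(\boldsymbol y)\varrho^n=\mathbb E\iint(kY)(\boldsymbol x)(kY)(\boldsymbol y)\varrho\le\|\varrho\|\,\|k\|_2^2.$$
Expand $\theta_\phi(\boldsymbol x)$ in normalized Hermite polynomials of $\zeta(\boldsymbol x)/\sqrt{v(\boldsymbol x)}$, with coefficients $\alpha_n(\boldsymbol x)$. Since $\sum_n\alpha_n^2\le1$,
$$\operatorname{Var}\int k\theta_\phi=\sum_{n\ge1}\iint(k\alpha_n)(\boldsymbol x)(k\alpha_n)(\boldsymbol y)\varrho^n\le\|\varrho\|\,\|k\|_2^2.\tag{6.3}$$

**(iii) Divergence of the variance.** Let $f_j$ be the Dirichlet sine functions of $\Omega_0$, normalized in the gradient norm. Let $\Pi_L$ be the orthogonal projection onto $\mathcal V_L$ in that norm. Bessel's inequality gives $v\ge\sum_{j\le n}(\Pi_Lf_j)^2$. For fixed $n$, the right side converges in measure to $\sum_{j\le n}f_j^2$. These sums increase to infinity at every interior point, because
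$$\sum_{j,k\ge1}\frac{\sin^2(\pi jx)\sin^2(\pi ky)}{j^2+k^2}=\infty\qquad(0<x,y<1).$$
Thus $|\{v<s\}|\to0$ for every $s$, and (6.1)–(6.3) prove the first claim.

Step (ii) also applies to the grid model, with cellwise constant functions and the norm $\sqrt{2\mathcal E}$. By (3.1), $v\ge c\log N$ outside a set of area $CN^{-1/2}$. Hence $\|\varrho\|\le C/\log N$, which gives the stated rate.

**(iv) The lower bound.** Let $\ell=L^{-1}\sum_i\zeta_i$. Testing against a fixed smooth cutoff shows that $\operatorname{Var}\ell\ge c$. By (2.5), the function $\mathcal G(\theta_\phi)-c_0L^{-1}\sum_i\mathbf 1_{\{\zeta_i\ge0\}}$ is increasing. Positive correlation, Gaussian regression and (3.1) give
$$\operatorname{Cov}(\mathcal G(\theta_\phi),\ell)\ge\frac{c_0}L\sum_i\frac{\operatorname{Cov}(\zeta_i,\ell)}{\sqrt{2\pi\operatorname{Var}\zeta_i}}\ge\frac{c\operatorname{Var}\ell}{\sqrt{\log N}}.$$
Here $R=d-\mathcal G(\theta_\phi)\ge0$, so the Cauchy–Schwarz inequality yields $\operatorname{Var}R\ge c/\log N$. Put $m=(\mathbb ER^2)^{1/2}\ge c_0/2$. Then
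$$\operatorname{Var}(R^2)=\mathbb E\big[(R-m)^2(R+m)^2\big]\ge m^2\operatorname{Var}R.$$
By (i), $d_{\rm Hell}^2\ge c/\log L$. ∎

## 7. Conclusions

The fixed-dimensional well-posedness result of [1] for the gradient prior does not extend to an informative refinement limit. In the grid model with fixed hyperparameters, $L=\delta^{-4/3}$ is the sharp power-law limit for recovering interfaces by posterior samples. No finite acquisition and no Lipschitz inclusion permits a larger exponent, and Example 1 permits every smaller one. Any approximation whose Hellinger error tends to zero, including a Gaussian mixture, inherits the porosity above this threshold.

These statements are asymptotic and concern posterior samples rather than MAP estimates. They do not conflict with the experiments in [1], which use a few hundred basis functions on a much finer grid and substantial smoothing. The inclusion in our matching example reaches the boundary of the region of interest, and the critical exponent may be smaller for inclusions that do not. We have not treated the endpoint $\gamma=4/3$, or determined the threshold for bases other than the grid basis.

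## Appendix A. Proof of Lemma 4

Let $X\sim\mathcal N(m,1/4)$. We use two elementary facts. A nondecreasing ratio of densities implies stochastic order. Also, by log-concavity, the law of $X-z$ given $X>z$ decreases stochastically as $z$ increases.

**(a)** Let $s=m'-m>0$. The ratio of the densities for $m'$ and $m$ is increasing, so $q_m^U\le q_{m'}^U$. Now translate the density for $m$ by $s$. Its ratio to the density for $m'$ is proportional to $e^{U(x)-U(x-s)}$, which is nondecreasing because $U$ is convex. Hence $q_{m'}^U\le q_m^U+s$. These two bounds prove the first inequality. The second holds because $e^{-U}$ is nondecreasing.

**(b)** Conditioning on $[m_+,\infty)$ increases a law stochastically. On this half-line $\Psi$ is constant, so the conditioned law is that of $X$ given $X\ge m_+$. Since $m_+\ge m$, its excess over $m_+$ is stochastically at most $|X-m|$. The quantile function of $|X-m|$ is $\frac12\mathsf F^{-1}(\frac{1+u}2)$.

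**(c)** Comparing the odds of exceeding $z$ under the two laws, it suffices to prove, for every $z$, that
$$\frac{\mathbb E[e^{-\Psi(X)}\mid X>z]}{\mathbb E[e^{-\Psi(X)}\mid X\le z]}\le\frac{\mathbb E[e^{U(z)-U(X)}\mid X>z]}{\mathbb E[e^{U(z)-U(X)}\mid X\le z]}.\tag{A.1}$$
On the right, the numerator is at least one and the denominator is at most one. Normalize $\Psi$ to vanish on $[0,\infty)$.

If $z\ge1/2$, the numerator on the left equals one. For $x\le z$ we have $U(x)-U(z)\ge8p\,\mathbf 1_{\{x<0\}}\ge\Psi(x)$, and (A.1) follows.

If $z<1/2$, the left side is at most $e^p$, and we distinguish two cases.

- If $z\le m$, the event $X>z+1/2$ has conditional probability at least $2\mathsf F(-1)>0.3$ given $X>z$. On this event $U(z)-U(X)\ge8p$. By Jensen's inequality, the numerator on the right is at least $e^{2.4p}$.

- If $z>m$, the event $X\le z-1/2$ similarly has conditional probability at least $0.3$ given $X\le z$. Since $8p\le1$, the denominator on the right is at most $1-0.3(1-e^{-8p})\le1-1.5p\le e^{-p}$.

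In both cases the right side is at least $e^p$, which proves (A.1). ∎
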